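\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}

\begin{document}
\title{On the number of pulses needed to persistently excite polynomial basis functions in single-input systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pulse inputs can produce persistently exciting (PE) sequences of basis functions, and existing designs spend at least one pulse per function. In this paper, we study how few pulses suffice for PE of order one of all state monomials of degrees $1$ to $t$. We consider single-input systems of order $n$ that start at rest and whose linearization is controllable with an invertible state matrix. For linear systems, the minimum lies between $g$ and $g+n-1$, where $g$ is the largest geometric multiplicity of the dynamics lifted to these monomials. It equals $g$ if no quotient of distinct poles is a root of unity. Among all systems whose linearization has positive real poles, a chain of integrators is the worst case, and we give its exact count. For analytic systems, the minimum is of order $t^d$, where $d$ is the least codimension of the Zariski closure of a free orbit. For polynomial dynamics, $d$ is the number of independent rational first integrals. If $d=0$, then $n$ pulses suffice for every $t$.
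\end{abstract}

\section{Introduction}
Persistence of excitation (PE) is a rank condition under which measured data can take the place of a model \cite{Willems05}. For nonlinear systems, it is imposed on basis functions evaluated along the measured trajectories, see, e.g., \cite{DePersis23}. Alsalti, Lopez and M\"uller \cite{Alsalti23} enforce it with inputs that vanish most of the time, motivated by bandwidth limits and by dosing in boluses. Their nonlinear designs spend at least one pulse on each basis function. For all monomials up to degree $t$ in $n$ states, their general construction \cite[Thm.~5]{Alsalti23} therefore uses on the order of $t^n$ pulses and as many experiments. We ask how far the number of pulses can be reduced.

For linear identification, shortest experiments \cite{vanWaarde22,Camlibel25} and universal inputs \cite{Shakouri25} have been characterized, and \cite{Shakouri26} uses prior knowledge to obtain inputs with long idle intervals. Families of pulses that identify bilinear systems are studied in \cite{Sontag09}. Excitation is transferred from the linearization by scaling in \cite{DePersis21}, and is expressed through the Koopman operator in \cite{Boddupalli19}. For autonomous systems, \cite{Padoan17,Semenov26} give conditions under which one trajectory is PE, while \cite{Shumaylov25} shows that a first integral prevents identification from one trajectory. To our knowledge, the number of pulses needed for state-dependent nonlinear basis functions has not been determined.

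We make three contributions, all for single-input systems that start at rest and whose linearization is controllable and has no pole at zero. First, for linear systems, we find the minimal number of pulses exactly if no quotient of distinct poles is a root of unity, and up to an additive $n-1$ otherwise. Second, we find the exact worst case over all linear and nonlinear systems whose poles are positive or, more generally, generate a torsion-free group. For linear systems with positive poles, one explicit model-free input comes within $n^2+n-1$ pulses of this value. Third, for analytic systems, we show that the minimum is of order $t^d$, where $d$ counts the algebraic constraints on a generic free orbit. The lower bounds allow any number of experiments and full knowledge of the model. The upper bounds use a single experiment. All results concern the rank of noise-free data, and we do not bound singular values.

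Section~\ref{sec_prel} fixes the setting. Sections~\ref{sec_lti}--\ref{sec_analytic} prove the three results. Section~\ref{sec_ex} computes the minimum for the example of \cite{Alsalti23}, and Section~\ref{sec_conc} concludes.

\section{Notation and Preliminaries}\label{sec_prel}
\emph{Notation:} We write $\Z_{[a,b]}=\Z\cap[a,b]$ and $e_i$ for the $i$th unit vector. For $\alpha\in\Z_{\geq0}^n$, we use the multi-index notation $|\alpha|$, $x^\alpha$, $\partial^\alpha$. A collection of points \emph{determines} a space $V$ of polynomials if no nonzero element of $V$ vanishes at all of them. For an invertible matrix $A$, $\Gamma(A)$ is the multiplicative group generated by its eigenvalues. ``Almost every'' refers to Lebesgue measure.

We consider systems
\begin{equation}
x_{k+1}=f(x_k,u_k),\qquad x_k\in\R^n,\ u_k\in\R,\label{eqn_sys}
\end{equation}
and write $f_O^k$ for the $k$th iterate of $f_O=f(\cdot,0)$.

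\begin{assumption}\label{assmp}
The map $f$ satisfies $f(0,0)=0$ and is differentiable at the origin, with Jacobians $A$ in $x$ and $B$ in $u$. The pair $(A,B)$ is controllable and $A$ is invertible.
\end{assumption}

The eigenvalues of $A$ are called the poles. If distinct poles have distinct $L$th powers, then $A$ and $A^L$ have the same left eigenvectors, so $(A^L,B)$ is controllable (cf.\ \cite{Kalman63}). This holds for every sufficiently large prime $L$.

For $t\geq1$, let $\Theta(x)$ stack the $r=\binom{n+t}{n}-1$ monomials of degrees $1$ to $t$, and let $\mathcal P$ be their complex span. An \emph{experiment} is a finite trajectory $\{x_k,u_k\}_{k=0}^{N-1}$ of \eqref{eqn_sys} with $x_0=0$. A \emph{pulse} is an instant at which $u_k\neq0$.

\begin{definition}[cf.\ \cite{vanWaarde20,Alsalti23}]\label{def_pe}
A finite collection of experiments is PE if the vectors $\Theta(x_k)$, taken over all its states, span $\R^r$. Equivalently, its states determine $\mathcal P$.
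\end{definition}

\begin{definition}
The \emph{pulse number} $p_t(f)$ is the least total number of pulses in a PE collection of experiments.
\end{definition}

\begin{remark}
Definition~\ref{def_pe} is collective PE of order one. Appending $u_k$ to $\Theta(x_k)$ gives an equivalent condition, since a relation $cu_k+P(x_k)=0$ yields $c=0$ at the first pulse of an experiment. Higher orders cannot be required in general. If $x_{1,k+1}=x_{2,k}$, as in the normal form of a flat system with $n\geq2$, then two rows of the depth-two Hankel matrix coincide. Thus \cite[Thms.~5 and 6]{Alsalti23} fail for such systems at orders above one, and we compare with them at order one.
\end{remark}

Given experiments with $p$ pulses in total, $z_1,\dots,z_p$ denote the states $f(x_k,u_k)$ produced by the pulses. Every nonzero state in the data has the form $f_O^k(z_j)$. Several results use the pulse train of \cite[Thm.~3]{Alsalti23},
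\begin{equation}
u_k=\begin{cases}a_j,& k=jL-1,\ j\in\Z_{[1,p]},\\ 0,&\text{otherwise},\end{cases}\label{eqn_train}
\end{equation}
with $N=(p+1)L$. In this case $z_j=x_{jL}$, and the data contain $f_O^k(z_j)$ for all $k<L$.

We will use the classical Casoratian criterion (cf.\ \cite{vanderPut97}) in the following form.

\begin{lemma}\label{lem_cas}
Let $\sigma$ be an endomorphism of a field $\F$, with fixed field $\K$. If the entries of $m\in\F^h$ are linearly independent over $\K$, then $[m\ \ \sigma m\ \cdots\ \sigma^{h-1}m]$ is invertible.
\end{lemma}
\begin{proof}
Otherwise, for some $1\leq j<h$, the vector $\sigma^jm$ lies in the $\F$-span $S$ of $m,\dots,\sigma^{j-1}m$. Then $\sigma S\subseteq S$. If $b$ belongs to the reduced echelon basis of $S$, then $\sigma b\in S$ has the same pivot entries as $b$, so $\sigma b=b$. Thus $S$ has a basis of fewer than $h$ vectors in $\K^h$. Some nonzero row over $\K$ annihilates them, and hence $m$, a contradiction.
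\end{proof}

\section{Sparse PE for LTI systems}\label{sec_lti}
In this section, $f(x,u)=Ax+Bu$. The Koopman operator $K:P\mapsto P\circ A$ acts on $\mathcal P$. Define
\[
V_\lambda=\ker(K-\lambda I),\qquad g_t(A)=\max_{\lambda\in\C}\dim V_\lambda .
\]
The next lemma is the Hautus test for the lifted system. The same principle underlies dynamical sampling \cite{Aldroubi17}.

\begin{lemma}\label{lem_hautus}
If the experiments are PE, then $z_1,\dots,z_p$ determine every $V_\lambda$. The converse holds if the data contain $A^kz_j$ for all $j$ and all $k<r$.
\end{lemma}
\begin{proof}
For $P\in V_\lambda$ we have $P(A^kz_j)=\lambda^kP(z_j)$ and $P(0)=0$. This gives the first claim. For the converse, let $U$ consist of all $P\in\mathcal P$ that vanish at $A^kz_j$ for all $j$ and $k<r$. By the Cayley--Hamilton theorem for $K$, the space $U$ is $K$-invariant. If $U\neq\{0\}$, it contains an eigenvector of $K$, which vanishes at all $z_j$.
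\end{proof}

Hence at least $g_t(A)$ pulses are needed. To attain this bound, no pulse may be wasted, although each pulse moves the state along one line only and the first ones act on states in low-dimensional subspaces. We therefore need interpolation nodes that can be visited one direction at a time. A set $\Lambda\subset\Z_{\geq0}^n$ is a \emph{lower set} if $\alpha\in\Lambda$ and $\alpha_i>0$ imply $\alpha-e_i\in\Lambda$. The nodes below are of the layered type studied in \cite{Cerlienco95}.

\begin{lemma}\label{lem_path}
Let $\Lambda$ be a lower set with $h\geq1$ elements and let $s^{(1)}\in\R^n$. There are $s^{(2)},\dots,s^{(h)}\in\R^n$ such that consecutive points differ in one coordinate only and $s^{(1)},\dots,s^{(h)}$ determine $\operatorname{span}\{s^\alpha:\alpha\in\Lambda\}$.
\end{lemma}
\begin{proof}
For $n=1$, take distinct points. For $n>1$, write $s=(s',s_n)$. The nonempty slices $\Lambda_i=\{\beta:(\beta,i)\in\Lambda\}$ are lower sets with $\Lambda_0\supseteq\Lambda_1\supseteq\cdots$. Put $c_i=s_n^{(1)}+i$. For $i=0,1,\dots$ in turn, follow in the hyperplane $s_n=c_i$ the path that induction provides for $\Lambda_i$, starting from the current value of $s'$. This gives $h$ points. Since the slices are nested, a polynomial with exponents in $\Lambda$ can be written as
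\[
\sum_i P_i(s')\prod_{l<i}(s_n-c_l),
\]
where $P_i$ has exponents in $\Lambda_i$. If it vanishes on the path, the successive layers give $P_0=0$, $P_1=0$, and so on.
\end{proof}

\begin{theorem}\label{thm_exact}
Let $f$ be linear and satisfy Assumption~\ref{assmp}. Then $p_t(f)\geq g_t(A)$. If no quotient of two distinct poles is a root of unity, then
\[
p_t(f)=g_t(A),
\]
and a single experiment attains this value.
\end{theorem}
\begin{proof}
The inequality follows from Lemma~\ref{lem_hautus}. For the equality, put $g=g_t(A)$ and $M=A^q$, where $q$ is the order of the torsion subgroup of $\Gamma(A)$. Then $\Gamma(M)$ is free abelian, and $(M,B)$ is controllable by the hypothesis on the poles. For $a\in\R^g$, $\tau\in\Z^g$ and $j\in\Z_{[1,g]}$, define
\[
w_j=\sum_{i=1}^j a_iM^{-(\tau_1+\dots+\tau_i)}B .
\]
For each eigenvalue $\lambda$ of $K$, let $\Delta_\lambda(a,\tau)$ be the determinant obtained by evaluating a fixed basis of $V_\lambda$ at the first $\dim V_\lambda$ of these points.

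Suppose that all $\tau_i\geq r$. Apply the value $a_j$ at time $q(\tau_1+\dots+\tau_j)-1$ and zero otherwise, and record $r$ states after the last pulse. Then $z_j=M^{\tau_1+\dots+\tau_j}w_j$. On $V_\lambda$, evaluation at $z_j$ is therefore a nonzero multiple of evaluation at $w_j$. By Lemma~\ref{lem_hautus}, it suffices to make all $\Delta_\lambda$ nonzero simultaneously with all $\tau_i\geq r$. We first allow negative waiting times $\tau_i$.

\emph{Step 1: no $\Delta_\lambda$ vanishes on all of $\R^g\times\Z^g$.}
Introduce affine coordinates $s$ by $x=B+\sum_{i=1}^ns_iM^{i-1}B$. The operators
\[
(D_iP)(x)=\nabla P(x)^\top M^{i-1}x,\qquad i\in\Z_{[1,n]},
\]
preserve $\mathcal P$ and commute with $K$, because $M$ commutes with $A$. Hence they preserve $V_\lambda$. In the coordinates $s$, the operator $D_i$ equals $\partial/\partial s_i$ plus a vector field that is linear in $s$.

Choose positive, rationally independent weights $\omega_1,\dots,\omega_n$ so close to one that $|\alpha|<|\beta|\leq t$ implies $\omega^\top\alpha<\omega^\top\beta$. The \emph{initial exponent} of a nonzero polynomial is the exponent $\alpha$ of least weight $\omega^\top\alpha$ in its expansion in $s$. Let $\Lambda$ be the set of initial exponents of elements of $V_\lambda$. Gaussian elimination gives a basis of $V_\lambda$ of the form
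\[
P_\alpha=s^\alpha+\text{terms of larger weight},\qquad\alpha\in\Lambda .
\]
Let $\alpha_i>0$. Then $\partial P_\alpha/\partial s_i$ has initial exponent $\alpha-e_i$, while the linear part of $D_i$ contributes only terms of degree at least $|\alpha|$. So $D_iP_\alpha\in V_\lambda$ has initial exponent $\alpha-e_i$. This shows that $\Lambda$ is a lower set.

Take the points $s^{(j)}$ of Lemma~\ref{lem_path} with $s^{(1)}=0$, and let $E_\varepsilon=\operatorname{diag}(\varepsilon^{\omega_1},\dots,\varepsilon^{\omega_n})$. As $\varepsilon\downarrow0$, we have $\varepsilon^{-\omega^\top\alpha}P_\alpha(E_\varepsilon s)\to s^\alpha$. Hence the points $E_\varepsilon s^{(j)}$ determine $V_\lambda$ for small $\varepsilon>0$. In the coordinates $x$, the first point is $B$, and consecutive points differ by a real multiple of some $M^{i-1}B$. They are thus the points $w_j$ for some $(a,\tau)\in\R^g\times\Z^g$.

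\emph{Step 2: a common choice with long waiting times.}
By the Jordan form of $M$, each $\Delta_\lambda$ is given on $\R^g\times\Z^g$ by a finite sum
\[
\sum_{\gamma\in\Gamma(M)^g}Q_\gamma(a,\tau)\,\gamma_1^{\tau_1}\cdots\gamma_g^{\tau_g}
\]
with complex polynomials $Q_\gamma$. Since $\Gamma(M)^g$ is free abelian, such formal sums form a ring of Laurent polynomials over $\C[a,\tau]$, which has no zero divisors. By Step~1, the product $\prod_\lambda\Delta_\lambda$ is a nonzero formal sum. The sequences $k\mapsto k^l\mu^k$, for $l\geq0$ and $\mu\neq0$, are linearly independent on $k\geq r$. Applying this in each variable $\tau_i$ shows that the product is nonzero at some real $a$ and some $\tau$ with all $\tau_i\geq r$.
\end{proof}

The input in Theorem~\ref{thm_exact} depends on the model. We next show that equally spaced pulses, even with amplitudes fixed in advance, need only a number of extra pulses that is independent of $t$. The second part counts parameters in the spirit of \cite{Sontag02}.

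\begin{theorem}\label{thm_train}
Let $f$ be linear and satisfy Assumption~\ref{assmp}. Let $L\geq r$ be such that $(A^L,B)$ is controllable. Then the experiment \eqref{eqn_train} is PE
\begin{enumerate}
\item[(i)] for almost every $a\in\R^p$, if $p\geq g_t(A)+n-1$;
\item[(ii)] for every $a\in\R^p$ whose entries are algebraically independent over $\Q$, if $p\geq g_t(A)+n^2+n-1$.
\end{enumerate}
Since such an $L$ exists, $p_t(f)\leq g_t(A)+n-1$.
\end{theorem}
\begin{proof}
Put $M=A^L$, so that $z_j=Mz_{j-1}+Ba_j$ with $z_0=0$.

\emph{Step 1: generic trajectories.}
Take indeterminates $\xi=(\xi_1,\dots,\xi_n)$ and $b_1,b_2,\dots$, and set $y_1=\xi$ and $y_{i+1}=My_i+Bb_i$. The substitution $\xi\mapsto y_2$, $b_i\mapsto b_{i+1}$ defines an endomorphism $\sigma$ of $\C(\xi,b_1,b_2,\dots)$ with $\sigma y_i=y_{i+1}$. If $\varphi(\xi,b_1,\dots,b_j)$ is fixed by $\sigma$, it equals
\[
\sigma^{j+n}\varphi=\varphi(y_{j+n+1},b_{j+n+1},\dots,b_{2j+n}).
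\]
By controllability, these new arguments are algebraically independent over $\C(\xi,b_1,\dots,b_j)$, so $\varphi$ is constant. The fixed field is thus $\C$. By Lemma~\ref{lem_cas}, every vector $\Phi$ of $h$ linearly independent polynomials satisfies
\begin{equation}
\operatorname{rank}[\Phi(y_1)\ \cdots\ \Phi(y_i)]=\min\{i,h\}.\label{eqn_generic}
\end{equation}

\emph{Step 2: few amplitudes are special.}
A linear change of coordinates preserves $\mathcal P$ and $g_t(A)$, so let $(A,B)$ be in controllable canonical form. Let $\F_0\subset\C$ be the algebraic closure of the field generated by the $n$ coefficients of the characteristic polynomial of $A$, and let $\F_j=\F_0(a_1,\dots,a_j)$. Call the index $j$ \emph{special} if $a_j$ is algebraic over $\F_{j-1}$, and let $\beta$ be the number of special indices. Since $\F_0$ is countable, $\beta=0$ for almost every $a$. In case (ii), the transcendence degree of $\F_p$ over $\Q$ is at least $p$ and at most $n+p-\beta$, so $\beta\leq n$.

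\emph{Step 3: counting.}
Fix $\lambda$, and let $U_j$ be the subspace of $V_\lambda$ that vanishes at $z_1,\dots,z_j$. It has a basis $\Phi$ with coefficients in $\F_j$. Suppose that none of the indices $j+1,\dots,j+\ell$ is special, where $\ell\geq n$. By controllability, the entries of $z_{j+n}$ together with $a_{j+n+1},\dots,a_{j+\ell}$ are algebraically independent over $\F_j$. Substituting them for $\xi,b_1,b_2,\dots$ preserves \eqref{eqn_generic}, and so
\[
\dim U_{j+\ell}\leq\max\{0,\ \dim U_j-(\ell-n+1)\}.
\]
This inequality is trivial for $\ell<n$. The $p-\beta$ nonspecial indices form at most $\beta+1$ runs. Hence $U_p=\{0\}$ whenever $p-\beta-(\beta+1)(n-1)\geq g_t(A)$, which holds in both cases. Lemma~\ref{lem_hautus} completes the proof.
\end{proof}

In the next section, we bound $g_t(A)$ uniformly in $A$ and pass to nonlinear systems.

\section{Sparse PE for systems with torsion-free poles}\label{sec_worst}
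We now suppose that $\Gamma(A)$ is torsion-free, that is, it contains no root of unity other than $1$. This holds, for instance, if all poles are positive real numbers. Define
\[
G(n,t)=\sum_{s=1}^t C(n,s),
\]
where $C(n,s)$ is the number of $\alpha\in\Z_{\geq0}^n$ with
\[
|\alpha|=s,\qquad \sum_{i=1}^n(i-1)\alpha_i=\Big\lfloor\frac{s(n-1)}{2}\Big\rfloor .
\]
This is the central coefficient of the Gaussian binomial coefficient $\binom{n+s-1}{s}_q$. For $F\in\C^{n\times n}$, let $D_F$ be the operator $P\mapsto\nabla P(x)^\top Fx$ on $\mathcal P$.

We use the Cayley--Sylvester theorem \cite{Sylvester78}, see also \cite{Proctor82}: if $J$ is a nilpotent Jordan block of size $n$, then the kernel of $D_J$ on the forms of degree $s$ has dimension $C(n,s)$. Hence
\begin{equation}
\dim\ker D_J=G(n,t).\label{eqn_CS}
\end{equation}
For diagonal $A$, bounding $g_t(A)$ means counting equal products of poles. Closely related counts of equal subset sums were bounded in \cite{Stanley80,Proctor82}, and the second inequality below is a matrix analogue of those bounds.

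\begin{theorem}\label{thm_worst}
Let $f$ satisfy Assumption~\ref{assmp} and let $\Gamma(A)$ be torsion-free. Then a single experiment with $g_t(A)$ pulses can be made PE, and
\[
p_t(f)\leq g_t(A)\leq G(n,t).
\]
Both inequalities are equalities for a chain of integrators, i.e., if $f$ is linear and all poles equal one.
\end{theorem}
\begin{proof}
Theorem~\ref{thm_exact} gives a PE experiment $\{\bar x_k,\bar u_k\}$ with $g_t(A)$ pulses for the linearization. As in \cite{DePersis21}, apply $\varepsilon\bar u$ to \eqref{eqn_sys}. By differentiability and induction on $k$, we have $x_k/\varepsilon\to\bar x_k$ as $\varepsilon\downarrow0$. Hence the vectors $\Theta(x_k/\varepsilon)$ span $\R^r$ for small $\varepsilon$. They differ from the vectors $\Theta(x_k)$ by one invertible diagonal matrix, so this experiment is PE.

For the second inequality, note that $\Gamma(A)$ is free abelian. Choosing logarithms of a basis gives a homomorphism $\ell:\Gamma(A)\to\C$ with $\exp\ell(\gamma)=\gamma$. Define $F=\ell(\lambda)I+\log(A/\lambda)$ on the generalized eigenspace of each pole $\lambda$, using the terminating logarithm series. Then $A=\exp F$ and $K=\exp D_F$. The eigenvalues of $D_F$ are sums of eigenvalues of $F$. They lie in $\ell(\Gamma(A))$, on which $\exp$ is injective. So $K$ and $D_F$ have the same generalized eigenspaces. They also have the same eigenspaces, since $\ker(\exp X-I)=\ker X$ for nilpotent $X$. Therefore
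\[
g_t(A)=\max_\mu\dim\ker(D_F-\mu I).
\]
Since $A$ is a polynomial in $F$, the vector $B$ is cyclic for $F$. For $\varepsilon\neq0$, the matrix $\varepsilon F$ is thus similar to its companion matrix $F_\varepsilon$, and $F_\varepsilon\to J$ as $\varepsilon\to0$. Similar matrices induce similar operators, and the dimension of a kernel cannot increase under a small perturbation. For small $\varepsilon\neq0$, we obtain
\begin{align*}
\dim\ker(D_F-\mu I)&=\dim\ker(D_{F_\varepsilon}-\varepsilon\mu I)\\
&\leq\dim\ker D_J .
\end{align*}
By \eqref{eqn_CS}, $g_t(A)\leq G(n,t)$. If all poles equal one, then $F$ is similar to $J$, so $g_t(A)=G(n,t)$. For linear $f$, Theorem~\ref{thm_exact} then gives $p_t(f)=G(n,t)$.
\end{proof}

Combining the last two theorems gives a design that needs only $n$ and $t$.

\begin{corollary}\label{cor_apriori}
Let $L=r$, $p=G(n,t)+n^2+n-1$ and $a_j=\exp(1/\sqrt{\pi_j})$, where $\pi_j$ is the $j$th prime. Then \eqref{eqn_train} is PE for every controllable single-input linear system of order $n$ with positive real poles. No design with fewer than $G(n,t)$ pulses has this property.
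\end{corollary}
\begin{proof}
The numbers $1/\sqrt{\pi_j}$ are algebraic and linearly independent over $\Q$. By the Lindemann--Weierstrass theorem, the $a_j$ are algebraically independent. Distinct positive poles have distinct $L$th powers. Now apply Theorems~\ref{thm_train}(ii) and~\ref{thm_worst}.
\end{proof}

\begin{remark}
Direct counting gives $G(2,t)=t$, $G(3,t)=t+\lfloor t^2/4\rfloor$ and $G(n,2)=1+\lceil n/2\rceil$. Table~\ref{tab} compares $G(n,t)$ with the number of basis functions. At the other extreme, if the poles are multiplicatively independent, then $K$ has simple eigenvalues, and Theorem~\ref{thm_worst} gives $p_t(f)=1$ for every $t$.
\end{remark}

\begin{table}[t]
\caption{Pulses used by \cite[Thm.~5]{Alsalti23} (at least $r$) and the exact worst case under the hypotheses of Theorem~\ref{thm_worst}.}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|c|}\hline
$(n,t)$&$(2,5)$&$(3,4)$&$(4,3)$&$(5,4)$&$(10,2)$\\\hline
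$r$&20&34&34&125&65\\\hline
$G(n,t)$&5&8&6&17&6\\\hline
\end{tabular}
\end{table}

A nonlinear system may need far fewer pulses than its linearization. In the next section, we find the growth rate of $p_t(f)$ for analytic systems, without any condition on roots of unity.

\section{Sparse PE for analytic nonlinear systems}\label{sec_analytic}
Let $Z(x)\subseteq\R^n$ be the Zariski closure of the free orbit $\{f_O^k(x):k\geq0\}$, i.e., the smallest algebraic set containing it. Define
\[
d=n-\max_{x\in\R^n}\dim Z(x).
\]
We use the following facts \cite[Chs.~5 and 11]{Kemper11}. In a commutative algebra generated over a field by $x_1,\dots,x_n$, the dimension of the span of the monomials of degree at most $t$ is eventually a polynomial in $t$. Its degree is the Krull dimension of the algebra. This equals the dimension of the set for the coordinate ring of an algebraic set, and the transcendence degree for an integral domain.

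\begin{theorem}\label{thm_analytic}
Let $f$ be real analytic on $\R^n\times\R$ and satisfy Assumption~\ref{assmp}. There is $c>0$, depending only on $f$, such that
\[
c\,t^d\leq p_t(f)\leq n\binom{t+d}{d}\qquad\text{for all }t\geq1 .
\]
More precisely, if $L>r$ and $(A^L,B)$ is controllable, then \eqref{eqn_train} with $p=n\binom{t+d}{d}$ is PE for almost every $a\in\R^p$. If $f_O$ is polynomial, then $d$ is the largest number of algebraically independent rational functions $\varphi$ with $\varphi\circ f_O=\varphi$.
\end{theorem}

The link between generic orbit closures and rational first integrals is known in algebraic dynamics \cite{Amerik08}, and Step~1 below is a discrete-time form of the determinant method in \cite{Pereira01}. The new part is the pulse count.

\begin{proof}
Put $\nu=n-d$. Let $\F$ be the field of fractions of the ring of real analytic functions on $\R^n$. Since $A$ is invertible, the image of $f_O$ contains an open set. Hence $\sigma\varphi=\varphi\circ f_O$ defines an endomorphism of $\F$. Let $\K\supseteq\R$ be its fixed field.

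\emph{Step 1: the rank of one orbit.}
Let $\bar\Theta$ be $\Theta$ with the constant $1$ appended. Let $m$ consist of $h=h_t\leq r+1$ entries of $\bar\Theta$ that form a basis of the $\K$-span of all its entries. Then $\bar\Theta=Rm$ for a matrix $R$ over $\K$, and so $\sigma^k\bar\Theta=R\,\sigma^km$ for all $k$. All minors of size $h+1$ of
\begin{equation}
\big[\bar\Theta(x)\ \ \bar\Theta(f_O(x))\ \ \bar\Theta(f_O^2(x))\ \cdots\big]\label{eqn_orbit}
\end{equation}
therefore vanish identically. Thus \eqref{eqn_orbit} has rank at most $h_t$ for \emph{every} $x$.

By Lemma~\ref{lem_cas}, the matrix $W=[m\ \cdots\ \sigma^{h-1}m]$ has a nonzero analytic determinant. So, for almost every $x$, the rank of \eqref{eqn_orbit} equals $h_t$ for all $t$ at once. That rank is the dimension of the polynomials of degree at most $t$ restricted to $Z(x)$. Hence $h_t$ is eventually a polynomial of degree $\max_x\dim Z(x)=\nu$. Applying the facts above to the domain $\K[x_1,\dots,x_n]\subseteq\F$ gives
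\begin{equation}
\operatorname{trdeg}_{\K}\K(x_1,\dots,x_n)=\nu .\label{eqn_trdeg}
\end{equation}
If $f_O$ is polynomial, the same argument applies with $\R(x_1,\dots,x_n)$ in place of $\F$. The fixed field then consists of the rational first integrals, and by \eqref{eqn_trdeg} its transcendence degree over $\R$ is $n-\nu=d$. This proves the last claim.

\emph{Step 2: the lower bound.}
The nonzero states of experiments with $p$ pulses lie on $p$ free orbits. PE thus requires $r\leq p\,h_t$. Since $r\geq t^n/n!$ and $h_t=O(t^\nu)$, we get $p_t(f)\geq c\,t^d$.

\emph{Step 3: orbit samples yield derivatives.}
Renumber the coordinates so that $x_1,\dots,x_\nu$ is a transcendence basis in \eqref{eqn_trdeg}. In characteristic zero, there are $\K$-linear derivations $D_1,\dots,D_\nu$ of $\K(x_1,\dots,x_n)$ with $D_ix_l=\delta_{il}$ for $l\leq\nu$. Put $v_i=D_ix\in\F^n$.

Let $P$ be a real polynomial of degree at most $t$, and let $\gamma\in\Z_{\geq0}^\nu$ with $|\gamma|\leq t$. We compute $D^\gamma P$ in two ways. First, $P=\kappa^\top m$ with $\kappa\in\K^h$, so $[P\ \cdots\ \sigma^{h-1}P]=\kappa^\top W$ and
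\begin{equation}
D^\gamma P=[P\ \ \sigma P\ \cdots\ \sigma^{h-1}P]\,W^{-1}D^\gamma m .\label{eqn_D1}
\end{equation}
Second, iterating the chain rule $D_iP=v_i^\top\nabla P$ gives
\begin{equation}
D^\gamma P=\sum_{|\alpha|\leq|\gamma|}b_{\gamma\alpha}\,\partial^\alpha P,\label{eqn_D2}
\end{equation}
where the $b_{\gamma\alpha}\in\F$ do not depend on $P$ and satisfy, for an indeterminate vector $\eta$,
\begin{equation}
\sum_{|\alpha|=|\gamma|}b_{\gamma\alpha}\eta^\alpha=\prod_{i=1}^\nu(v_i^\top\eta)^{\gamma_i}.\label{eqn_symbol}
\end{equation}
Choose $x^*\in\R^n$ near which the finitely many functions $v_i$, $b_{\gamma\alpha}$ and $W^{-1}D^\gamma m$ are analytic.

\emph{Step 4: $q=\binom{t+d}{d}$ nearby orbits suffice.}
The space $E=\operatorname{span}\{v_1(x^*),\dots,v_\nu(x^*)\}$ is complementary to $E'=\{0\}^\nu\times\R^d$. Choose $w_1,\dots,w_q\in E'$ that determine the polynomials of degree at most $t$ on $E'$. Put $\zeta_j=x^*+\varepsilon w_j$ for small $\varepsilon>0$.

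Suppose that $P$ vanishes at $f_O^k(\zeta_j)$ for all $j$ and all $k<h$. By \eqref{eqn_D1} and \eqref{eqn_D2}, the polynomial $Q(w)=P(x^*+\varepsilon w)$ satisfies
\begin{equation}
\sum_{|\alpha|\leq|\gamma|}\varepsilon^{|\gamma|-|\alpha|}\,b_{\gamma\alpha}(x^*+\varepsilon w_j)\,\partial^\alpha Q(w_j)=0\label{eqn_zoom}
\end{equation}
for all $j$ and $|\gamma|\leq t$. This is a linear system for the coefficients of $Q$, and it depends continuously on $\varepsilon$ near zero. At $\varepsilon=0$, by \eqref{eqn_symbol}, it says that all derivatives of $Q$ along $E$ of orders $0$ to $t$ vanish at each $w_j$. Then $Q$ vanishes on each $w_j+E$. For every $v\in E$, the polynomial $Q(v+\cdot)$ on $E'$ thus vanishes at all $w_j$ and is zero. So $Q=0$ is the only solution at $\varepsilon=0$.

Injectivity is an open condition, so \eqref{eqn_zoom} has only the zero solution for small $\varepsilon>0$ as well. Consequently, some minor $\Psi(\zeta_1,\dots,\zeta_q)$ of size $r+1$ of the matrix with columns $\bar\Theta(f_O^k(\zeta_j))$, $j\leq q$, $k<h$, is a nonzero analytic function on $\R^{nq}$.

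\emph{Step 5: one experiment.}
Apply \eqref{eqn_train} with $p=nq$, and put $M=A^L$. The map $a\mapsto(z_n,z_{2n},\dots,z_{qn})$ is analytic on $\R^{nq}$. Its Jacobian at $a=0$ is block triangular with invertible diagonal blocks $[M^{n-1}B\ \cdots\ B]$, so its image contains an open set. Hence $\Psi(z_n,\dots,z_{qn})$ is a nonzero analytic function of $a$, and it vanishes only on a null set. Since $L\geq h$, the data contain all the states that enter this minor. The experiment is therefore PE for almost every $a$.
\end{proof}

In particular, $p_t(f)$ is bounded in $t$ if and only if $d=0$, and it is then at most $n$. The order $t^n$ used in \cite[Thm.~5]{Alsalti23} is necessary for these systems if and only if $d=n$, that is, if every free orbit is finite.

\section{Example}\label{sec_ex}
Consider the flat system studied in \cite[Sec.~VI]{Alsalti23},
\begin{align*}
x_{1,k+1}&=x_{2,k},\\
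x_{2,k+1}&=-\sin x_{1,k}+x_{1,k}x_{2,k}^2-x_{1,k}^3x_{2,k}+u_k .
\end{align*}
It satisfies Assumption~\ref{assmp} with $A^4=I$. So $K$ is diagonalizable with at most four eigenvalues, and by Theorem~\ref{thm_exact} the linearization needs at least $r/4=t(t+3)/8$ pulses. For the nonlinear system, we show that
\[
p_t(f)=2\qquad\text{for every }t\geq2 .
\]

The free dynamics maps $(0,\delta)$ to $(\delta,0)$, and $(\delta,0)$ to $(0,-\sin\delta)$. Thus $x_1x_2$ vanishes throughout every experiment with at most one pulse, and $p_t(f)\geq2$. In particular, single-pulse experiments, however many, carry no information about the two mixed terms of this system.

For the upper bound, we exhibit a Zariski dense orbit. A free orbit $(y_k,y_{k+1})$ satisfies
\[
y_{k+2}=y_ky_{k+1}(y_{k+1}-y_k^2)-\sin y_k .
\]
Let $y_0=5$ and $y_1=50$. If $y_k\geq5$ and $y_{k+1}\geq2y_k^2$, then
\[
2y_{k+1}^2\leq\tfrac25y_ky_{k+1}^2\leq y_{k+2}\leq y_ky_{k+1}^2 ,
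\]
so these inequalities hold for all $k$. The ratios $\rho_k=\log y_{k+1}/\log y_k\geq2$ therefore obey $\rho_{k+1}=2+1/\rho_k+o(1)$. Since $\rho\mapsto2+1/\rho$ is a contraction on $[2,\infty)$, we get $\rho_k\to1+\sqrt2$. Hence
\[
y_k^{\,i}\,y_{k+1}^{\,j}=y_k^{\,i+j(1+\sqrt2)+o(1)} .
\]
The limiting exponents are distinct for distinct pairs $(i,j)$. Every nonzero polynomial thus has a single dominant term along the orbit and cannot vanish on it. So $d=0$, and Theorem~\ref{thm_analytic} gives $p_t(f)\leq2$. The upper bound of that theorem is attained by this system.

\section{Conclusion}\label{sec_conc}
For single-input systems under Assumption~\ref{assmp}, we showed that the number of pulses needed to excite all state monomials up to degree $t$ is governed by the free dynamics. For linear systems it is a geometric multiplicity, exactly so if no quotient of distinct poles is a root of unity. For analytic systems it is of order $t^d$. We do not know whether the additive gap of $n-1$ in the remaining linear cases can be closed. The number of pulses needed for a prescribed smallest singular value also remains open.

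\end{document}
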